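# Differentially Private Power Iteration and the Threshold for Distributed Community Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** When each member of a network knows only its own links and releases only differentially private messages, how dense must the network be before its communities can be found? We answer this question for the two-community block model with edge probabilities $(d\pm\lambda)/n$, under local $\rho$-zero-concentrated differential privacy (zCDP) for edges. Protocols may use arbitrary messages and any number of rounds, with each agent's allowance per round fixed in advance. We prove that the threshold for weak recovery is $\lambda^2\asymp d+(\ln n)/\rho$. In particular, no amount of interaction permits recovery at constant degree. In the high-privacy regime, when $\lambda^2\gg d$, the transition is sharp and occurs at $2\rho\lambda^2=\ln n$. Below it, no protocol beats random guessing asymptotically. Above it, a power iteration with geometrically decaying Gaussian noise labels almost every agent correctly.

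## I. Introduction

Social and contact networks are often stored by their members, each of whom knows only its own neighbors. A basic learning task on such data is to find the communities. In the standard benchmark, $n$ agents form two hidden groups, and a pair is linked with probability $(d+\lambda)/n$ within a group and $(d-\lambda)/n$ across groups. Labeling the agents better than chance is called weak recovery. Without privacy, its threshold is $\lambda^2=d$ [2]–[4], so a constant average degree suffices.

Links are sensitive, however, and there may be no trusted curator. Local edge privacy [5] therefore asks every agent to randomize its own messages.

Several works combine privacy with community detection. In [6], Seif et al. studied private exact recovery. In [7], Chen et al. showed that a trusted curator can achieve weak recovery at a large constant degree. More recently, Cohen-Addad et al. [8] gave an efficient private algorithm based on degree counts in a perturbed graph. In the local model, Hehir et al. [9] proved that randomized response followed by spectral clustering is consistent when degrees grow faster than $\sqrt n$. The interactive power iteration of [10] is also analyzed at degrees of roughly $\sqrt n$. The power of interaction under local edge privacy has been studied for subgraph counting [11], [12]. These results leave open what replaces the threshold $\lambda^2=d$ in the local model, and whether interaction can bring the required degree down to a constant.

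In this paper, we determine that threshold. Our privacy accounting follows the private ADMM of Ding et al. [1]. There, agents perturb their iterates with Gaussian noise of geometrically decaying variance, and the cost is added up round by round in zCDP. (Decaying noise appeared earlier in private consensus [13].) The sensitivity in [1] is constant, so the cost per round grows geometrically. A similar noise schedule appears in our power iteration when it is scaled so that the public iterate shrinks as fast as the noise while its community component is preserved. Each round then has the same cost. We also prove that this trade between noise decay and privacy is optimal. Our contributions are as follows.

- We propose a private power iteration (P-PI) that labels a $1-\eta$ fraction of the agents correctly when $2\rho\lambda^2\ge(1+\eta)\ln n$ and $\lambda^2\ge C_\eta d$. For constant $\rho$, this allows degrees of order $\sqrt{\ln n}$.
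- We prove a matching lower bound for any number of rounds. It handles the main difficulty of undirected graphs: each edge is held by two agents, so their data are dependent even given the labels.
- We deduce the threshold up to constants for $n^{-1/4}\le\rho\le1$. We obtain its exact constant when $\rho\to0$ subpolynomially and $\lambda^2\gg d$.

The algorithm also builds on the noisy power method [14] and on individual privacy filters [15]. Its analysis uses the two-run coupling that Jin et al. [16] developed for escaping saddle points. The lower bound uses leave-one-out posteriors, in the spirit of the cavity method.

Section II describes the model. Section III presents P-PI and its privacy guarantee. Section IV proves the upper and lower bounds, and Section V concludes.

## II. Problem Setting and Preliminaries

### A. Problem Setting

Let $n\ge16$ and $1\le\lambda\le d\le\sqrt n$ be public. The labels $z_1,\dots,z_n$ are independent and uniform on $\{\pm1\}$. Given $z$, each pair $ij$ is an edge independently with probability $(d+\lambda z_iz_j)/n$. We write $A$ for the adjacency matrix. Agent $i$ holds its neighbor list $\mathcal V_i$.

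A protocol starts from public randomness $\tau^0$ and runs for a finite number of rounds. In round $k$, each agent $i$ broadcasts a message drawn from a kernel $Q_i^k(\cdot\mid\tau^{k-1},\mathcal V_i)$, independently of the other agents. Appending these messages to $\tau^{k-1}$ gives the transcript $\tau^k$. The output $\hat z\in\{\pm1\}^n$ is a function of the final transcript.

We use the normalized inner product $\langle x,y\rangle=\frac1n\sum_i x_iy_i$ and its norm, so that $\|z\|=1$. *Weak recovery* means that $\mathbb E\langle\hat z,z\rangle^2$ stays bounded away from zero as $n\to\infty$. Misclassified agents are counted up to a global sign. The letters $C,c$ denote positive absolute constants that may change from line to line.

### B. Preliminaries

**Definition 1 (zCDP [17]).** A kernel $Q$ on lists is *$\rho$-zCDP in entry $j$* if, for all lists $V,V'$ that differ only in whether they contain $j$, and all $\alpha>1$,
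$$\mathbb E_{Q(\cdot|V)}\Big[\Big(\frac{dQ(\cdot|V')}{dQ(\cdot|V)}\Big)^{\alpha}\Big]\le e^{\alpha(\alpha-1)\rho}.$$

**Lemma 1 ([17]).** If entry $j$ changes a real query by at most $b$, then adding $\mathcal N(0,\sigma^2)$ noise is $b^2/(2\sigma^2)$-zCDP in that entry. Moreover, $\epsilon$-differential privacy implies $\epsilon^2/2$-zCDP.

**Lemma 2 ([18, Theorem 1.1], with no edge reweighted).** Suppose a graph has independent edges, each of probability at most $d_0/n$, and let $d_{\max}$ be its maximum degree. With probability at least $1-1/n$,
$$\|A-\mathbb EA\|_{\rm op}\le C(\sqrt{d_0}+\sqrt{d_{\max}}).$$

### C. Privacy Concerns

The adversary sees the whole transcript and may know every edge but one. We account for privacy as follows.

**Definition 2 (Scheduled protocol).** A protocol is *scheduled*, with *budget* $\rho$ and *spread* $B\ge1$, if there are fixed numbers $\rho_i^k$ with $\sum_k\rho_i^k\le\rho$, and nonnegative functions $\rho_{ij}^k$ of $\tau^{k-1}$, such that on every transcript:

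1. $Q_i^k$ is $\rho_{ij}^k$-zCDP in entry $j$;
2. $\sum_k\rho_{ij}^k\le\rho$;
3. $\frac1n\sum_j\rho_{ij}^k\le\rho_i^k$ and $\max_j\rho_{ij}^k\le B\rho_i^k$.

The case $B=1$ is the dynamic zCDP accounting of [1]. By Lemma 1, it includes the usual multi-round local protocols that divide a pure privacy budget among rounds in advance. Agents may have different schedules, so sequential protocols with a fixed order are included too. A larger $B$ also lets an agent adaptively redistribute a round's allowance among its entries.

**Lemma 3.** Fix the lists of all agents in a scheduled protocol. They need not be mutually consistent. Let $\ell^k$ be the likelihood ratio of $\tau^k$ for changing entry $j$ of agent $i$'s list. Then $\mathbb E(\ell^k)^\alpha\le e^{\alpha(\alpha-1)\rho}$ for all $\alpha>1$.

*Proof.* By condition 1, the process $(\ell^k)^\alpha\exp(-\alpha(\alpha-1)\sum_{l\le k}\rho_{ij}^l)$ is a supermartingale. Now apply condition 2. ∎

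Thus the transcript is $\rho$-zCDP in each entry of each list. An edge occupies two entries, and the same proof gives $2\rho$-zCDP for it. All transcript laws are mutually absolutely continuous, and we identify them with positive densities.

## III. Differentially Private Power Iteration

Fix $\eta\in(0,1/5]$ and set
$$\gamma=\frac{\eta}{12},\qquad R=\frac1{1+\gamma},\qquad\theta=\gamma^{-4},\qquad K=\Big\lceil\frac{(1+7\gamma)\ln n}{\gamma}\Big\rceil .$$
These values are chosen to keep the proofs short. Let $\phi$ clip each coordinate to $[-\theta,\theta]$. Let $\psi$ equal $1$ on $(-\infty,1+\gamma]$, equal $0$ on $[1+2\gamma,\infty)$, and be linear in between. Put
$$M=\frac1\lambda\Big(A-\frac dn\mathbf 1\mathbf 1^T\Big).$$
Agent $i$ knows row $i$ of $M$.

> **Algorithm 1: Private Power Iteration (P-PI)**
>
> 1. Draw a public $v^0\sim\mathcal N(0,I_n)$. Throughout, write $y^k=R^{-k/2}v^k$.
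> 2. For $k=0,\dots,K-1$:
>    - If $\|y^k\|^2>1+\gamma^6$, leave the loop and stay silent until round $K+1$.
>    - Compute the public values $Z_j^k=\frac1K\sum_{l\le k}\phi(y_j^l)^2$ and $w_j^k=\phi(y_j^k)\psi(Z_j^k)$.
>    - Agent $i$ broadcasts $\tilde x_i^{k+1}=R^{k/2}(Mw^k)_i+\xi_i^{k+1}$, where $\xi_i^{k+1}\sim\mathcal N(0,R^k/\gamma)$.
>    - Set $v^{k+1}=Rv^k+(1-R)\tilde x^{k+1}$.
> 3. Let $y^T$ be the last iterate computed. In round $K+1$, agent $i$ broadcasts $(M\phi(y^T))_i+\xi_i$, where $\xi_i\sim\mathcal N(0,\theta^2/(\gamma\ln n))$.
> 4. Output the signs of these last messages.

The component of $v^0$ along $z$ has size about $n^{-1/2}$. The iteration nearly preserves it, while the variance of the remainder decays like $R^k$. The communities therefore emerge when $R^k$ is about $1/n$. The factor $\psi$ retires any entry that has used up its budget.

**Theorem 1.** P-PI is scheduled with budget $\rho_*=(1+\eta)\ln n/(2\lambda^2)$ and spread $\theta^2$. It is also scheduled with budget $\theta^2\rho_*$ and spread $1$.

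*Proof.* Entry $j$ changes agent $i$'s query in round $k+1\le T$ by at most $R^{k/2}|w_j^k|/\lambda$. By Lemma 1 we may take
$$\rho_{ij}^{k+1}=\frac{\gamma(w_j^k)^2}{2\lambda^2}.$$
Silent rounds cost nothing. The last round costs at most $\gamma\ln n/(2\lambda^2)$ per entry, and we take this value as $\rho_i^{K+1}$.

For $k\le K$, set $\rho_i^k=\gamma(1+2\gamma)/(2\lambda^2)$. Condition 3 holds because $\|w^k\|^2\le\|y^k\|^2\le1+\gamma^6$ and $|w_j^k|\le\theta$ for $k<T$. Since $w_j^k=0$ whenever $Z_j^k\ge1+2\gamma$, we also have $\sum_k(w_j^k)^2\le(1+2\gamma)K$. Hence both $\sum_k\rho_{ij}^k$ and $\sum_k\rho_i^k$ are at most
$$\frac{\gamma(1+2\gamma)K+\gamma\ln n}{2\lambda^2}\le\frac{(1+12\gamma)\ln n}{2\lambda^2}=\rho_*.$$
For the second claim, replace $(w_j^k)^2$ by $\theta^2$. ∎

## IV. Convergence Analysis

We first show that P-PI converges to the communities. We then bound the progress of an arbitrary scheduled protocol.

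### A. Above the Threshold

In this subsection we assume
$$\lambda^2\ge\max\{C_\eta d,\tfrac12\ln n\},\tag{1}$$
where $C_\eta$ is sufficiently large in terms of $\eta$. Write $M=z\langle z,\cdot\rangle+\Delta$. With independent standard Gaussian vectors $\zeta^1,\dots,\zeta^K$, the update is
$$y^{k+1}=\sqrt R\,\big(y^k+\gamma Mw^k+\sqrt\gamma\,\zeta^{k+1}\big).\tag{2}$$
Thus $y^k=u^k+\mu_kz+e^k$, where $u^0=y^0$, $\mu_0=0$, $e^0=0$, and
$$\begin{aligned}u^{k+1}&=\sqrt R\,(u^k+\sqrt\gamma\,\zeta^{k+1}),\\ \mu_{k+1}&=\sqrt R\,(\mu_k+\gamma\langle z,w^k\rangle),\\ e^{k+1}&=\sqrt R\,(e^k+\gamma\Delta w^k).\end{aligned}$$
We define $u^k$ for all $k\le K$, even if the loop ends early. Let $\delta=\gamma^8$, and let $\mathcal E$ be the event that

- (E1) $\|\Delta\|_{\rm op}\le\delta$;
- (E2) $\big|\|u^k\|^2-1\big|\le\delta$ and $|\langle z,u^k\rangle|\le\delta$ for all $k\le K$;
- (E3) $\big(\frac1K\sum_{l<K}(u_j^l)^2\big)^{1/2}\le1+\gamma/8$ for all but $\delta n$ agents $j$.

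**Lemma 4.** Under (1), $\Pr[\mathcal E]=1-o(1)$. If also $\lambda^2/d\to\infty$, then $\|\Delta\|_{\rm op}\to0$ in probability.

*Proof.* Given $z$, each degree has mean at most $2d$. By the Chernoff bound, it exceeds $x\ge 2d$ with probability at most $(2ed/x)^x$. For fixed $t>0$ and $x=t\ln n+2e^{1+2/t}d$, this is at most $n^{-2}$. We have $\lambda\Delta=A-\mathbb E[A|z]-\frac{d+\lambda}nI$. Lemma 2 and (1) therefore give, with probability $1-o(1)$,
$$\|\Delta\|_{\rm op}^2\le C\big(t+e^{2/t}d/\lambda^2\big).$$
Choosing $t$ small and then $C_\eta$ large proves (E1). Since $t$ is arbitrary, the last assertion follows as well.

Each $u^k$ is standard Gaussian and independent of $z$. Chebyshev's inequality and a union bound over the $K+1=O(\ln n)$ indices give (E2).

Finally, $\operatorname{Cov}((u_j^k)^2,(u_j^l)^2)=2R^{|k-l|}$. So the time average in (E3) has mean $1$ and variance $O(1/K)$. Each agent violates the inequality with probability $o(1)$, and Markov's inequality gives (E3). ∎

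On $\mathcal E$, summing a geometric series gives $\|e^k\|\le3\delta$ for $k\le T$. Expanding the square then gives
$$\big|\|y^k\|^2-1-\mu_k^2\big|\le8\delta(1+|\mu_k|).$$
Since $\gamma\le1/60$, it follows that
$$\|y^k\|^2\le1+\gamma^6\ \Longrightarrow\ |\mu_k|\le2\gamma^3\ \text{ and }\ \|y^k-u^k\|\le2\gamma^3,\tag{3}$$
$$\|y^k\|^2>1+\gamma^6\ \Longrightarrow\ |\mu_k|\ge\gamma^3/2.\tag{4}$$

Call a run *stalled* if $\|y^k\|^2\le1+\gamma^6$ for all $k\le K$.

**Lemma 5.** For large $n$, the probability that $\mathcal E$ holds and the run is stalled is at most $2n^{-\gamma/2}$.

*Proof.* Consider a stalled run satisfying $\mathcal E$, and fix $k<K$. We first show that $w_j^k=y_j^k$ for most $j$. By (3) and Markov's inequality, at most $64\gamma^4n$ agents have
$$\Big(\frac1K\sum_{l<K}(y_j^l-u_j^l)^2\Big)^{1/2}>\gamma/4.$$
Every other agent that satisfies (E3) has $Z_j^k\le(1+3\gamma/8)^2\le1+\gamma$. In addition, at most $2n/\theta^2$ agents have $|y_j^k|>\theta$. Therefore
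$$w_j^k=y_j^k\quad\text{for all but }65\gamma^4n\text{ agents}.\tag{5}$$

Now take two stalled runs $y,\hat y$ that both satisfy $\mathcal E$. Suppose they share $z$, $A$ and all $\zeta^k$, and that $\hat y^0=y^0+tz$ with $t>0$. By (2), their difference is $D^k=\hat y^k-y^k=\beta_kz+F^k$, where $\beta_0=t$, $F^0=0$, and
$$\begin{aligned}\beta_{k+1}&=\sqrt R\,\big(\beta_k+\gamma\langle z,\hat w^k-w^k\rangle\big),\\ F^{k+1}&=\sqrt R\,\big(F^k+\gamma\Delta(\hat w^k-w^k)\big).\end{aligned}$$
Put $\Lambda=\sqrt R(1+\gamma-2\gamma^2)$, so that $\ln\Lambda^2\ge\gamma(1-5\gamma)>0$. We prove by induction that $\beta_k\ge\Lambda\beta_{k-1}$ for $k\geq 1$ and that $\|F^k\|\le\gamma\beta_k$.

Suppose this holds up to index $k<K$. Then $\|D^l\|\le2\Lambda^{l-k}\beta_k$ for $l\le k$. The Lipschitz bounds for $\phi$ and $\psi$ give
$$\|\hat w^k-w^k\|\le\|D^k\|+\frac{2\theta^2}{\gamma K}\sum_{l\le k}\|D^l\|\le3\beta_k$$
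for large $n$, because $K\to\infty$ while $\gamma$ is fixed.

By (5), the vector $\hat w^k-w^k-D^k$ has at most $130\gamma^4n$ nonzero coordinates. Its norm is at most $5\beta_k$. By Cauchy–Schwarz,
$$\langle z,\hat w^k-w^k\rangle\ge(1-\gamma)\beta_k-5\sqrt{130}\,\gamma^2\beta_k\ge(1-2\gamma)\beta_k.$$
Hence $\beta_{k+1}\ge\Lambda\beta_k$. Also $\|F^{k+1}\|\le\sqrt R(1+3\delta)\gamma\beta_k\le\gamma\beta_{k+1}$. This completes the induction.

Both runs are stalled, so $(1-\gamma)\Lambda^Kt\le\|D^K\|\le3$. Thus $t\le4\Lambda^{-K}$.

Condition on $z$, $A$, all $\zeta^k$, and the part of $y^0$ orthogonal to $z$. The remaining variable $\langle z,y^0\rangle$ is $\mathcal N(0,1/n)$. We have shown that the values for which $\mathcal E$ holds and the run stalls form a set of diameter at most $4\Lambda^{-K}$. Its probability is at most $2\sqrt n\Lambda^{-K}$. This is at most $2n^{-\gamma/2}$, since $(1+7\gamma)(1-5\gamma)\ge1+\gamma$. ∎

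**Theorem 2.** Under (1), P-PI misclassifies at most $\eta n$ agents with probability $1-o(1)$. If also $\lambda^2/d\to\infty$, the misclassified fraction tends to zero in probability.

*Proof.* By Lemmas 4 and 5, we may assume that $\mathcal E$ holds and that $\|y^T\|^2>1+\gamma^6$. By (4), $|\mu_T|\ge\gamma^3/2$, and in particular $T\ge1$. Applying (3) at time $T-1$ gives $|\mu_T|\le2\gamma$, so $\|y^T\|^2\le2$. Since $|x-\phi(x)|\le x^2/(4\theta)$,
$$|\langle z,\phi(y^T)\rangle|\ge\frac{\gamma^3}2-4\delta-\frac1{2\theta}\ge\frac{\gamma^3}4.$$
The vector of last messages is $z\langle z,\phi(y^T)\rangle+\Delta\phi(y^T)+\xi$. By Markov's inequality, the misclassified fraction is at most
$$16\gamma^{-6}\|\Delta\phi(y^T)+\xi\|^2\le32\gamma^{-6}\big(2\|\Delta\|_{\rm op}^2+\|\xi\|^2\big).$$
Here $\|\Delta\|_{\rm op}\le\gamma^8$ and $\mathbb E\|\xi\|^2\to0$. Together with Lemma 4, this proves both claims. ∎

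### B. Below the Threshold

Fix $n^{-1/4}\le\rho\le1$, a spread $B$, and a schedule $(\rho_i^k)$ with an arbitrary number $K$ of rounds.

We will bound what is known about one label in terms of what was known about the other labels in earlier rounds. This comparison modifies the protocol. We therefore take a supremum over a family that is closed under the modifications.

Let $p_\pm=(d\pm\lambda)/n$, and define $q$ and $\nu$ by
$$1-q=e^{-\nu/n}=\frac{1-p_+}{1-p_-}.$$
Then $2\lambda\le nq\le\nu\le2\lambda(1+4/\sqrt n)$.

**Definition 3 (System).** A *system* consists of a scheduled protocol with the above parameters and a set $S$ of *pinned* agents, whose labels are fixed in $\{-1,0,1\}$. The other labels are independent and uniform on $\{\pm1\}$. The protocol runs on a graph $H$ in which each pair with $z_iz_j=1$ is an edge independently with probability $q$. There are no other edges.

Two modifications preserve Definition 2, with the same functions $\rho_{ij}^k$:

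- an agent adds a fixed set to its list before applying its kernels;
- an agent's kernels are replaced by kernels that ignore its list.

The block model is the union of $H$, with $S=\emptyset$, and an independent Erdős–Rényi graph of density $p_-$. Conditioned on the latter graph, a scheduled protocol on the block model is thus a system with no pinned agents.

For $i\notin S$, let $\mathcal B_i$ consist of all labels except $z_i$ and all edges of $H$ not incident to $i$. Note that $\mathcal B_i$ is independent of $z_i$. Define
$$h_i(k,s)=\sup\ \mathbb E\Big[\big(\mathbb E[z_i\mid\mathcal B_i,\tau^k]\big)^2\Big],\qquad h(k,s)=\frac1n\sum_ih_i(k,s).$$
The supremum is over systems with $|S|\le s$ and $i\notin S$. We have $h(0,s)=0$ and $h(k,s)\le1$.

Fix such a system, an agent $i\notin S$, and a round $k$. Given $\mathcal B_i$, let $P_V$ be the law of $\tau^k$ when the neighbors of $i$ in $H$ are exactly $V$. Set
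$$L_j=\frac{P_{V\cup\{j\}}}{P_V},\qquad X=\frac1n\sum_{j\ne i}z_j(L_j-1).$$
For $t\in[0,1]$, let $\mathbb E_t$ refer to the following experiment. Draw $\mathcal B_i$. Include each $j\ne i$ in $V$ independently with probability $1-e^{-\pi_j(t)}$, where
$$\pi_j(t)=\frac\nu n\big(t\,\mathbf 1\{z_j=1\}+(1-t)\mathbf 1\{z_j=-1\}\big).$$
Then draw $\tau^k\sim P_V$.

**Lemma 6.** We have $\mathbb E\big[(\mathbb E[z_i\mid\mathcal B_i,\tau^k])^2\big]\le\frac{\nu^2}4\int_0^1\mathbb E_tX^2\,dt$.

*Proof.* Condition on $\mathcal B_i$, and let $P^t=\mathbb E_VP_V$ in experiment $t$. Then $P^1$ and $P^0$ are the laws of $\tau^k$ given $z_i=1$ and $z_i=-1$. Differentiating the inclusion probabilities gives
$$\dot P^t=\frac\nu n\sum_{j\ne i}z_j\,\mathbb E_V[P_{V\cup\{j\}}-P_V]=\nu\,\mathbb E_V[P_VX].$$
By Cauchy–Schwarz, $(\dot P^t)^2\le\nu^2P^t\,\mathbb E_V[P_VX^2]$. Hence the conditional second moment of the posterior mean is
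$$\int\frac{(P^1-P^0)^2}{2(P^1+P^0)}\le\int\big(\sqrt{P^1}-\sqrt{P^0}\big)^2\le\int_0^1\!\!\int\frac{(\dot P^t)^2}{4P^t}\,dt\le\frac{\nu^2}4\int_0^1\mathbb E_t[X^2\mid\mathcal B_i]\,dt.$$
Average over $\mathcal B_i$. ∎

Each experiment $t$ is a mixture of systems. To see this, first draw a set $W$ containing each $j\ne i$ independently with probability $q$. Obtain $V$ by keeping each $j\in W$ with probability $(1-e^{-\pi_j(t)})/q$. Now condition on $W$, the labels in $W$, and $V$.

The result is a system $\omega$ with pinned set $S'=S\cup W\cup\{i\}$. In it, agent $i$ has label $0$ and always uses the list $V$, and each $j\in V$ adds $i$ to its list. The size $s'=|S'|$ satisfies
$$\mathbb Es'\le s+\nu+1.\tag{6}$$

**Lemma 7.** In every such system $\omega$,
$$\mathbb EX^2\le\frac{C(s'+B\nu)}n+2\big(1+C\sqrt{B\rho}\big)\sum_{l\le k}\rho_i^l\,h(l-1,s').$$

*Proof.* Expectations refer to $\omega$. Let $U$ be its set of unpinned agents.

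*Step 1: Expansion over rounds.* Adding the edge $ij$ affects only the kernels of $i$ and $j$. Its likelihood ratio through round $l$ therefore factors as $L_j^l=a_j^lb_j^l$, where

- $a_j^l$ is the product of the likelihood ratios of $j$'s messages for adding $i$ to $j$'s list;
- $b_j^l=r_j^1\cdots r_j^l$, where $r_j^l$ is the likelihood ratio of $i$'s $l$-th message for $V\cup\{j\}$ against $V$, computed with the original kernel.

Since $V$ is fixed, $b_j^l$ is a function of the transcript alone. Given $(z,H)$, all three processes are martingales of mean one. By Lemma 3 and Hölder's inequality, a product of a bounded number of them has conditional expectation at most $C$. We use this fact repeatedly. In particular, the terms of $\mathbb EX^2$ with equal indices or with a pinned index contribute at most $Cs'/n$.

Define
$$\Gamma_{jj'}^l=\mathbb E\big[(r_j^l-1)(r_{j'}^l-1)\mid\tau^{l-1}\big].$$
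This matrix is positive semidefinite, and
$$\Gamma_{jj}^l\le e^{2\rho_{ij}^l}-1\le2e^{2\rho}\rho_{ij}^l,\qquad|\Gamma_{jj'}^l|\le CB\rho_i^l.\tag{7}$$
For distinct $j,j'\in U$, the messages of $i,j,j'$ in a round are conditionally independent. Hence
$$\mathbb E[L_j^lL_{j'}^l\mid z,H,\tau^{l-1}]=L_j^{l-1}L_{j'}^{l-1}(1+\Gamma_{jj'}^l).$$
Telescoping gives
$$\mathbb E\big[z_jz_{j'}(L_j^k-1)(L_{j'}^k-1)\big]=\sum_{l\le k}\mathbb E\big[z_jz_{j'}L_j^{l-1}L_{j'}^{l-1}\Gamma_{jj'}^l\big].$$
On random vectors, introduce the positive semidefinite form
$$[f,g]_l=\frac1{n^2}\sum_{j,j'\in U}\mathbb E[f_jg_{j'}\Gamma_{jj'}^l].$$
Adding nonnegative diagonal terms, we obtain
$$\mathbb EX^2\le\frac{Cs'}n+\sum_{l\le k}[f^l,f^l]_l,\qquad f_j^l=z_jL_j^{l-1}.\tag{8}$$
From now on, fix $l$. We drop it from $f,\Gamma$ and the form, and write $a_j,b_j,L_j$ for the values at time $l-1$.

*Step 2: Replacing labels by posterior means.* For $j\in U$, let $\omega_j$ be the system obtained from $\omega$ by letting $j$ add $i$ to its list and letting $i$ use $V\cup\{j\}$. The law of $(z,H,\tau^{l-1})$ under $\omega_j$ has density $L_j$ with respect to $\omega$. Put
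$$m_j=\mathbb E_{\omega_j}[z_j\mid\mathcal B_j,\tau^{l-1}],\qquad g_j=m_jL_j.$$
Then, for every square-integrable function $Y$ of $(\mathcal B_j,\tau^{l-1})$,
$$\mathbb E[(f_j-g_j)Y]=0.\tag{9}$$

For $j'\in U\setminus\{j\}$, let $a_{j'}^\circ$ be the ratio $a_{j'}$ computed after deleting $j$ from the $H$-neighbors of $j'$. Put $f_{j'}^\circ=z_{j'}a_{j'}^\circ b_{j'}$. This is a function of $(\mathcal B_j,\tau^{l-1})$. It equals $f_{j'}$ unless $jj'\in H$, an event of probability at most $q$.

The fixed-order moments of $a_{j'}^\circ$ given $(z,H)$ are also bounded. Indeed, change measure to the run in which $j'$ uses the shortened list, and apply Cauchy–Schwarz and Lemma 3.

Using (9) with $Y=f_{j'}^\circ\Gamma_{jj'}$, and then (7), we get
$$\big|\mathbb E[(f_j-g_j)f_{j'}\Gamma_{jj'}]\big|=\big|\mathbb E[(f_j-g_j)(f_{j'}-f_{j'}^\circ)\Gamma_{jj'}]\big|\le CB\rho_i^lq.$$
The diagonal terms of $[f-g,f]$ contribute at most $CB\rho_i^l/n$. Thus $[f,f]\le[g,f]+CB\rho_i^l\nu/n$. Since $2[g,f]\le[g,g]+[f,f]$, it follows that
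$$[f,f]\le[g,g]+CB\rho_i^l\nu/n.\tag{10}$$

*Step 3: Using the schedule.* By (7) and Cauchy–Schwarz,
$$\begin{aligned}[g,g]&\le2e^{2\rho}\,\mathbb E\Big(\frac1n\sum_{j\in U}|m_j|a_jb_j\sqrt{\rho_{ij}^l}\Big)^2\\&\le2e^{2\rho}\,\mathbb E\Big[\Big(\frac1n\sum_{j\in U}m_j^2a_jb_j^2\Big)\Big(\frac1n\sum_{j\in U}a_j\rho_{ij}^l\Big)\Big].\end{aligned}$$
By Lemma 8 in the Appendix, $\frac1n\sum_{j\in U}(a_j-1)^2\le C\rho$ outside an event of probability $Cn^{-2}$. Condition 3 of Definition 2 gives $\frac1n\sum_j(\rho_{ij}^l)^2\le B(\rho_i^l)^2$. So, outside that event,
$$\frac1n\sum_{j\in U}a_j\rho_{ij}^l\le\rho_i^l\big(1+C\sqrt{B\rho}\big).$$
The exceptional event contributes at most $CB\rho_i^l/n$, by Cauchy–Schwarz and the moment bounds. Therefore
$$[g,g]\le2e^{2\rho}\big(1+C\sqrt{B\rho}\big)\rho_i^l\cdot\frac1n\sum_{j\in U}\mathbb E[m_j^2a_jb_j^2]+\frac{CB\rho_i^l}n.\tag{11}$$

*Step 4: Recognizing another system.* Modify $\omega_j$ as follows. In each round $l'<l$, agent $i$ draws its message from the density $(r_j^{l'})^2/(1+\Gamma_{jj}^{l'})$ relative to its kernel in $\omega$. These kernels ignore the list of $i$, so the result is a system $\omega_j'$ with pinned set $S'$.

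Through round $l-1$, the density of $\omega_j'$ with respect to $\omega$ is
$$\frac{a_jb_j^2}{\prod_{l'<l}(1+\Gamma_{jj}^{l'})}.$$
The denominator is at most $e^{2\rho}$ by (7) and condition 2. The density of $\omega_j'$ with respect to $\omega_j$ is a positive function of the transcript alone. Hence $m_j$ is also the posterior mean of $z_j$ in $\omega_j'$, and
$$\mathbb E[m_j^2a_jb_j^2]\le e^{2\rho}\,\mathbb E_{\omega_j'}m_j^2\le e^{2\rho}h_j(l-1,s').\tag{12}$$

Combine (8) and (10)–(12), using $\sum_l\rho_i^l\le1$ and $\rho\le\sqrt{B\rho}$. ∎

**Theorem 3.** Let $n^{-1/4}\le\rho\le1$. Consider any scheduled protocol on the block model with budget $\rho$, spread $B$, and any number $K$ of rounds. Put $\bar\rho^k=\frac1n\sum_i\rho_i^k$ and $\kappa=1+C\sqrt{B\rho}$. Then
$$\mathbb E\langle\hat z,z\rangle^2\le\frac{CB\lambda^3}{\rho n}\prod_{k=1}^K\big(1+2\kappa\lambda^2\bar\rho^k\big)\le\frac{CB\lambda^3}{\rho n}\,e^{2\kappa\rho\lambda^2}.$$

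*Proof.* Let $s_0=(\nu+1)/\rho$ and
$$\Phi_k=\sup_{s\ge0}\frac{h(k,s)}{s+s_0}.$$
By (6), we have $\mathbb E(s'+s_0)\le(1+\rho)(s+s_0)$ and $\mathbb E(s'+B\nu)\le2B(s+s_0)$. Also $\nu^2/4\le(1+C\rho)\lambda^2$.

Insert Lemma 7 into Lemma 6, take the supremum over systems, and average over $i$. This gives
$$\Phi_k\le\frac{CB\lambda^2}n+2\kappa\lambda^2\sum_{l\le k}\bar\rho^l\,\Phi_{l-1}.$$
Since $\Phi_0=0$, induction on $k$ yields
$$h(K,0)\le s_0\Phi_K\le\frac{CB\lambda^3}{\rho n}\prod_{k=1}^K\big(1+2\kappa\lambda^2\bar\rho^k\big).$$

It remains to pass to the overlap $O=\langle\hat z,z\rangle$. Condition on the Erdős–Rényi part of the graph, and let $m_i=\mathbb E[z_i\mid\mathcal B_i,\tau^K]$. The variable $O-\hat z_iz_i/n$ is a function of $(\mathcal B_i,\tau^K)$. Hence
$$\mathbb EO^2=\frac1n+\frac1n\sum_i\mathbb E\Big[\hat z_im_i\Big(O-\frac{\hat z_iz_i}n\Big)\Big]\le\frac2n+\frac12h(K,0)+\frac12\mathbb EO^2.$$
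So $\mathbb EO^2\le h(K,0)+4/n$, which proves the theorem. ∎

### C. The Threshold

**Theorem 4.** Let $1\le\lambda\le d\le\sqrt n$.

(a) Suppose $n^{-1/4}\le\rho\le1$, and consider scheduled protocols with budget $\rho$ and spread $1$. Weak recovery is possible if $\lambda^2\ge C(d+(\ln n)/\rho)$, and impossible if $\lambda^2\le c(\ln n)/\rho$.

(b) Suppose $\rho\to0$ and $\rho=n^{-o(1)}$. Fix $\eta\in(0,1/5]$, and consider scheduled protocols with budget $\rho$ and bounded spread.

- If $2\rho\lambda^2\le(1-\eta)\ln n$, every such protocol has $\mathbb E\langle\hat z,z\rangle^2\le n^{-\eta+o(1)}$.
- If $2\rho\lambda^2\ge(1+\eta)\ln n$ and $\lambda^2/d\to\infty$, then P-PI is such a protocol and has $\mathbb E\langle\hat z,z\rangle^2\to1$.

*Proof.* The positive statements follow from Theorems 1 and 2, with $\eta=1/5$ in (a). For the negative statement in (a), $\kappa$ is bounded and $\lambda^3/\rho\le n^{5/8+o(1)}$. The bound of Theorem 3 thus tends to zero when $c$ is small. For the negative statement in (b), $\kappa\to1$ and $B\lambda^3/\rho=n^{o(1)}$. ∎

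**Remark 1.** Weak recovery is impossible below $\lambda^2=d$ even without privacy [2], [4]. Part (a) therefore places the threshold at $\lambda^2\asymp d+(\ln n)/\rho$. For constant $\rho$ and $\lambda/d$, the critical degree is $\Theta(\sqrt{\ln n})$, whereas a trusted curator needs only constant degree [7].

**Remark 2.** The product in Theorem 3 is at most $(1+2\kappa\rho\lambda^2/K)^K$. For bounded spread, this is $n^{o(1)}$ when $\rho\lambda^2=O(\ln n)$ and $K=o(\ln n)$. So the $\Theta(\ln n)$ rounds of P-PI are necessary within any constant factor of the privacy threshold.

**Remark 3.** Suppose every message in round $k$ is $\epsilon_k$-differentially private, with $\sum_k\epsilon_k\le\epsilon$ for a constant $\epsilon\le1$. Apply Theorem 3 with $\rho=B=1$ and $\bar\rho^k=\epsilon_k^2/2$. Since $\ln(1+x^2)\le x$ for $x\ge0$, the product is at most $e^{C\lambda\epsilon}$. Such protocols therefore need $\lambda=\Omega((\ln n)/\epsilon)$, and cannot reach degree $\sqrt{\ln n}$.

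## V. Conclusion

We have determined the weak recovery threshold of the two-community block model for scheduled locally private protocols with unlimited interaction. In the high-privacy regime, a budget $\rho$ can amplify the squared overlap from its initial level of about $1/n$ by a factor of at most about $e^{2\rho\lambda^2}$. Geometrically decaying Gaussian noise attains the resulting threshold.

The results have two limits. For fixed $\rho$, the threshold is determined only up to a constant factor. The lower bound also requires each agent's average allowance per round to be fixed in advance, so it does not cover adaptively chosen schedules or general $(\epsilon,\delta)$-private messages.

## Appendix

**Lemma 8.** In the setting of Lemma 7, for each fixed $l$,
$$\Pr\Big[\frac1n\sum_{j\in U}(a_j^l-1)^2>C\rho\Big]\le Cn^{-2}.$$

*Proof.* Condition on $(z,H)$. Let $c_j^{l'}\in[1,e^{2\rho_{ji}^{l'}}]$ be the second moment of $a_j^{l'}/a_j^{l'-1}$ given $\tau^{l'-1}$, and put
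$$N_j^l=\frac{(a_j^l)^2}{\prod_{l'\le l}c_j^{l'}}.$$
Reveal the messages one at a time. Both $a_j$ and $N_j$ are martingales that start at $1$ and move only when $j$ speaks. Their eighth moments are bounded by Lemma 3, since $N_j\le a_j^2$.

For a martingale $Y$ started at zero, let $\mathcal Q(Y)$ be the sum of its squared increments. Burkholder's inequality [19] states that
$$c\|\mathcal Q(Y)\|_{L^4}\le\|Y\|_{L^8}^2\le C\|\mathcal Q(Y)\|_{L^4}.$$
Take $Y_j=a_j-1$ for all $j$, or $Y_j=N_j-1$ for all $j$. Different $Y_j$ never move at the same step, so $\mathcal Q(\sum_jY_j)=\sum_j\mathcal Q(Y_j)$. Thus
$$\Big\|\sum_{j\in U}Y_j\Big\|_{L^8}^2\le C\sum_{j\in U}\|\mathcal Q(Y_j)\|_{L^4}\le C\sum_{j\in U}\|Y_j\|_{L^8}^2\le Cn.$$
By Markov's inequality, $|\frac1n\sum_jY_j|\le n^{-1/4}\le\rho$ for both choices, except with probability $Cn^{-2}$. Finally, $a_j^2\le e^{2\rho}N_j$ gives
$$(a_j-1)^2\le(e^{2\rho}-1)+e^{2\rho}(N_j-1)-2(a_j-1).$$
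Sum over $j\in U$ and divide by $n$. ∎
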